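\documentclass[3p]{elsarticle}

\usepackage{amsthm,amssymb,amsmath,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A $\sqrt{2}$-Competitive Online Algorithm for Packet Scheduling with Uniform Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the \emph{bounded-delay model}, packets with values and deadlines reach a buffer over time, one packet can be sent per step, and the aim is to maximize the value sent in time. The best deterministic competitive ratio is the golden ratio $\phi \approx 1.618$. In the \emph{uniform delay} variant, every packet is available for the same number $s$ of steps. To our knowledge, no deterministic ratio below $\phi$ was known for any $s \ge 3$. We give a deterministic algorithm that is $\sqrt{2}$-competitive for every $s$; the known lower bound for $s = 2$ is $1.377$. The algorithm only needs the deadline to be a nondecreasing function of the release time.

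We also consider agreeable deadlines in the usual sense, where simultaneous arrivals may have different deadlines. If no packet expires in the step of its release, we achieve the ratio $\rho \approx 1.521$, where $\rho^3 = \rho + 2$, and we prove a deterministic lower bound of $\sqrt{2}$. Both of our algorithms meet their guarantees at the end of every step. Among deterministic algorithms with this property, $\rho$ is optimal for the second variant.
\end{abstract}

\end{frontmatter}


\section{Model Description}

The bounded-delay model is due to Hajek~\cite{Hajek01} and Kesselman et al.~\cite{KesselmanLMPSS04}. An instance is a finite set of packets. A packet $p$ has a value $v_p > 0$, a release time $r_p$, and a deadline $d_p \ge r_p$, where both times are positive integers. It can be sent in any step $t$ with $r_p \le t \le d_p$, and each step has room for one packet. The \emph{slack-time} of $p$ is $d_p - r_p$. An online algorithm first sees $p$ in step $r_p$, and it gains the values of the packets that it sends. All our algorithms and lower bounds are deterministic.

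An algorithm is \emph{$R$-competitive} if, on every instance, $R$ times its gain is at least the gain of an optimal offline schedule. We call it \emph{anytime $R$-competitive} if, for every $T$, $R$ times its gain in steps $1, \ldots, T$ is at least the largest value that any schedule can send in these steps. The second property implies the first.

For general instances the optimal ratio is $\phi = (1 + \sqrt{5}) / 2$. The lower bound appears in~\cite{Hajek01, AndelmanMZ03, ChinF03}, and the matching algorithm is due to Vesel\'y et al.~\cite{VeselyCJS19}. Li~\cite{Li11} examined how the algorithm MG of~\cite{LiSS05} behaves when two attributes of the packets are ordered consistently. We ask which such restrictions allow an algorithm to beat $\phi$, and we distinguish the following variants.
\begin{itemize}
\item \emph{Agreeable deadline} setting: $r_p < r_q$ implies $d_p \le d_q$. This is the usual definition~\cite{LiSS05, Jez09}. The optimal ratio is $\phi$, and MG attains it.

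\item \emph{Strongly agreeable deadline} setting: $r_p \le r_q$ implies $d_p \le d_q$. Thus packets released together share their deadline. This is how agreeable deadlines are defined in~\cite{Li11}.

\item \emph{Uniform delay} setting~\cite{KesselmanLMPSS04}: there is an integer $s \ge 1$ with $d_p = r_p + s - 1$ for all $p$. Such an instance is called \emph{$s$-uniform}. It is strongly agreeable.

\item \emph{Agreeable deadline setting with positive slack-time}: deadlines are agreeable and $d_p > r_p$ for all $p$.
\end{itemize}

The paper~\cite{Li11} lists $\phi$ as optimal for its agreeable deadline setting. However, the instances behind that lower bound release two different deadlines in one step, so they satisfy only the first definition. We show that the difference matters: under the second definition, the ratio $\sqrt{2}$ can be achieved.

The main consequence concerns uniform delay. For $s = 2$, a $\sqrt{2}$-competitive algorithm was given in~\cite{AndelmanMZ03}, and Chrobak et al.~\cite{ChrobakJST07} showed that the optimal ratio is about $1.377$. For $s \ge 3$, the best deterministic bound that we are aware of is the ratio $\phi$ of MG~\cite{LiSS05}. With randomization, Je\.z~\cite{Jez09} obtained $4/3$ against an oblivious adversary for all agreeable instances. We obtain $\sqrt{2}$ deterministically for all $s$. This is within $3\%$ of the best ratio possible for the uniform delay setting as a whole.

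Table~\ref{tbl:result} collects the bounds. The gaps in its middle three rows remain open. Unlike MG, our algorithms are not memoryless.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|l|}
\hline
setting & upper bound & lower bound & notes \\ \hline \hline
agreeable & $\phi$~\cite{LiSS05} & $\phi$~\cite{Hajek01, ChinF03} & \\ \hline
strongly agreeable & $\sqrt{2}$ & $1.377$~\cite{ChrobakJST07} & Theorem~\ref{thm:cg} \\ \hline
uniform delay & $\sqrt{2}$ for every $s$ & $1.377$ for $s = 2$~\cite{ChrobakJST07} & Corollary~\ref{cor:uniform} \\ \hline
agreeable, positive slack-time & $\rho$ & $\sqrt{2}$ & Theorems~\ref{thm:tg} and~\ref{thm:lb} \\ \hline
the same, anytime ratio & $\rho$ & $\rho$ & Theorems~\ref{thm:tg} and~\ref{thm:anytime} \\ \hline
\end{tabular}
\caption{Deterministic competitive ratios. Entries with no citation are proved here. The number $\rho \approx 1.5214$ is the real root of $\rho^3 = \rho + 2$.}
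\label{tbl:result}
\end{table}

Section~\ref{sec:alg} describes the two algorithms, and Section~\ref{sec:analysis} contains the proofs.


\section{Algorithms CG and TG}
\label{sec:alg}

Let $R$ be the target ratio and let $\gamma = R - 1$. Both algorithms keep a queue $Q$ whose packets are in nondecreasing order of deadlines. A packet removed from $Q$ is never used again. The queue is \emph{feasible} for step $t$ if every packet in a position $i$ has deadline at least $t + i - 1$. We write $e$ for the first entry and $h$ for a highest-value packet, choosing $h = e$ when possible. We put $\ell = v_e$ and $m = v_h$.

As in Je\.z's simplification of MG~\cite{Jez09}, there are two basic moves. A \emph{regular move} sends $e$. A \emph{jump} sends $h$ and discards $e$. A regular move is regretted if valuable packets later flood the buffer, and a jump is regretted if the buffer later runs empty. MG pays for the worse outcome in each step separately, which leads to $\phi$. But each move earns a surplus in the very situation in which the other one is regretted. The algorithm of~\cite{Jez09} exploits this by choosing at random. We exploit it by carrying the surplus from one step to the next.

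Some ingredients have precedents. An account that pays for discarded packets is used for FIFO buffers in~\cite{EnglertW09}. Dummy packets are used in~\cite{LiSS07}, and thresholds that depend on earlier steps are used in~\cite{ChrobakJST07, BohmCJLSV16}.

\paragraph{Algorithm CG (`Credit Greedy')}
This algorithm is for strongly agreeable instances, with $R = \sqrt{2}$. It keeps two credits, both initially $0$. Informally, $u$ is the surplus available if the buffer runs empty, and $w$ is the surplus available if it is flooded. For $b \ge 0$, define
\begin{align*}
K(b) &= \{(u, w) : \ u, w \ge 0, \quad 2u + \gamma w \ge (1 - \gamma) b, \quad R u + w \ge 2 \gamma b\}, \\
U(b, w) &= \max\{\gamma b, \ (1 - \gamma) b - \gamma w\}.
\end{align*}
Credits in $K(b)$ suffice as long as the first packet is worth at most $b$. The stronger condition $u \ge U(b, w)$ also lets the credits keep up when values grow.

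A jump may destroy the stronger condition, but it also frees a position in the queue. CG records this position by a placeholder called the \emph{gap}. No credit is needed for the packets behind the gap, because the credits are refilled when the gap reaches the front. The queue has at most one gap. To \emph{trim to $n$} means to discard lowest-value packets until at most $n$ packets remain; the gap is not counted. Algorithm~\ref{alg:cg} gives the details.

\begin{algorithm}[ht]
\caption{CG, step $t$ \quad ($R = \sqrt{2}$, $\gamma = \sqrt{2} - 1$)}
\label{alg:cg}
\begin{algorithmic}[1]
\STATE Let $b$ be the largest value in front of the gap, or in $Q$ if there is no gap ($b = 0$ if there is no such packet). Set $U \gets U(b, w)$ and $u \gets \min\{u, U\}$. \label{l:cap}
\STATE Append the arrivals. Let $c = d - t + 1$ if their deadline is $d$, and $c = \infty$ if there are none. Let $m$, $\lambda$, $\mu$ be the largest, the $c$-th largest, and the $(c + 1)$-st largest values in $Q$ (missing values are $0$). \label{l:arr}
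\IF{$b = 0$, or $h = e$, or $\mu \ge \min\{\ell, \ b - U\}$}
\STATE \emph{Free move.} Send $h$ if it exists. If $b > 0$ and $e \ne h$, discard $e$. Remove the gap, if any, and trim to $c - 1$. Set $(u, w) \gets (\gamma m, \ \gamma m)$.
\ELSE
\STATE Trim to $c$. If $\lambda \ge U - u$, set $u \gets U$. \label{l:trim}
\IF{$(u + \gamma m - \ell, \ w + \gamma m) \in K(b)$}
\STATE \emph{Jump.} Send $h$ and discard $e$. If there is no gap, insert one behind the remaining packets of earlier steps and in front of the new ones. Set $(u, w) \gets (u + \gamma m - \ell, \ \min\{w, m\} + \gamma m)$.
\ELSE
\STATE If $u = U$, remove the gap, if any. If $u < U$, trim to $c - 1$. \label{l:room}
\STATE \emph{Regular move.} Send $e$. Set $(u, w) \gets (u + \gamma \ell, \ \min\{w, m\} + R \ell - m)$.
\ENDIF
\ENDIF
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm TG (`Three-state Greedy')}
This algorithm is for agreeable instances with positive slack-time, with $R = \rho$. Here a single step can bring both an overload and a valuable packet with a later deadline. The algorithm may then have to jump before it has any credit, and repay in the next step. TG uses no gap. It remembers only a state, which is \textsc{Regular} (initially), \textsc{Jump}, or \textsc{Debt}. See Algorithm~\ref{alg:tg}.

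\begin{algorithm}[ht]
\caption{TG, step $t$ \quad ($R = \rho$, $\gamma = \rho - 1$, $\delta = 1 - \gamma \rho$)}
\label{alg:tg}
\begin{algorithmic}[1]
\STATE If $Q$ is nonempty, call its first packet $e$ \emph{urgent} if $d_e = t$ or the state is \textsc{Debt}.
\FOR{each arrival $p$, in nondecreasing order of deadlines}
\STATE Append $p$.
\IF{$|Q| > d_p - t + 1$}
\STATE If $Q$ still contains an urgent packet $e$ and all values in $Q$ are at least $(1 - \delta) v_e$, discard $e$. Otherwise discard a lowest-value packet.
\ENDIF
\ENDFOR
\IF{$Q$ contains an urgent packet $e$}
\STATE Let $\alpha$ be $\rho$, $1 / \gamma$, or $\rho^2$ in state \textsc{Regular}, \textsc{Jump}, or \textsc{Debt}, respectively.
\STATE If $m \le \alpha \ell$, send $e$ and enter \textsc{Regular}. Otherwise send $h$, discard $e$, and enter \textsc{Jump}.
\ELSIF{$Q$ is nonempty}
\STATE Let $e$ now denote the more valuable of the first two packets (or the only packet), and let $\ell = v_e$.
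\STATE If $m \le \rho \ell$, send $e$ and enter \textsc{Regular}. Otherwise send $h$, discard the one of the first two packets that is not $e$, and enter \textsc{Debt}.
\ENDIF
\end{algorithmic}
\end{algorithm}


\section{Analysis}
\label{sec:analysis}

Fix an agreeable instance and a step $T$. Let $\mathcal O$ be a most valuable set of packets that can be sent in steps $1, \ldots, T$. Let OPT send a pending $\mathcal O$-packet with the earliest deadline whenever there is one. This schedule meets all deadlines in $\mathcal O$ and finishes by step $T$.

At any moment, let $A$ be the gain of the online algorithm so far. Let $B$ be the total value of the $\mathcal O$-packets that have arrived, and let $k$ be the number of them that OPT has not yet sent. The arrivals of a step are taken in order of deadlines. Since deadlines are agreeable,
\begin{equation}
k \le d - t + 1 \quad \text{just after a packet with deadline $d$ arrives in step $t$.}
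\label{eq:k}
\end{equation}
We use one potential for each price $x \ge 0$:
\[
\Phi(x) = R A - B + k x + \sum_{p \in Q} (v_p - x)^+, \qquad \text{where } y^+ = \max\{y, 0\}.
\]
At the end of step $T$ we have $k = 0$, and $B$ is the value of $\mathcal O$. Hence \emph{an algorithm is anytime $R$-competitive if, at the end of every step, $\Phi(x) \ge 0$ for all sufficiently large $x$.}

A prime denotes a quantity after the operation under discussion.

\begin{lemma}
\label{lem:basic}
The potentials change as follows.
\begin{enumerate}
\item[(a)] Appending an arrival does not decrease $\Phi(x)$.

\item[(b)] Suppose that some packets of value at most $\theta$ (possibly none) are discarded, and at least $n$ packets of value at least $\theta$ remain. Then $\Phi'(x) = \Phi(x)$ for $x \ge \theta$, and $\Phi'(x) \ge \Phi(\theta) + (n - k)(\theta - x)$ for $x < \theta$. In particular, if $n \ge k$, then $\Phi'(x) \ge \Phi(\max\{x, \theta\})$.

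\item[(c)] Let $m$ be the largest value in $Q$, and consider the deliveries of both the algorithm and OPT in one step. For $x \le m$,
\begin{align}
\Phi'(x) &\ge \Phi(x) + R \ell - \max\{\ell, x\} && \text{if a value $\ell$ is sent,} \label{eq:reg} \\
\Phi'(x) &\ge \Phi(x) + \gamma m - (\ell - x)^+ && \text{if $h$ is sent and a value $\ell$ is discarded.} \label{eq:jump}
\end{align}
For $x > m$ we have $\Phi'(x) \ge \Phi'(m)$. If $Q$ has no packet, then $\Phi'(x) \ge \Phi(0)$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) An arrival of value $v$ adds $(v - x)^+$ if it is not in $\mathcal O$, and $-v + x + (v - x)^+ \ge 0$ if it is.

(b) The discarded packets contribute nothing at prices $x \ge \theta$. Lowering the price from $\theta$ to $x$ reduces the term $kx$ by $k(\theta - x)$, and raises the contribution of each of the $n$ packets by $\theta - x$.

(c) Sending a value $\ell$ adds $R \ell - (\ell - x)^+$, and OPT's delivery subtracts at most $x$. This gives~\eqref{eq:reg}. Applying it to the value $m$ and subtracting the contribution of the discarded packet gives~\eqref{eq:jump}. Finally, $\Phi'$ has slope $k' \ge 0$ above the largest value in the queue, and OPT's delivery does not affect $\Phi(0)$.
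\end{proof}


\subsection{The strongly agreeable deadline setting}

\begin{theorem}
\label{thm:cg}
CG is anytime $\sqrt{2}$-competitive on strongly agreeable instances.
\end{theorem}

In this subsection $R = \sqrt{2}$ and $\gamma = R - 1$. We use the identities
\[
\gamma^2 + 2 \gamma = 1, \qquad \gamma (R + 1) = 1, \qquad R \gamma = 1 - \gamma, \qquad R (1 - \gamma) = 2 \gamma, \qquad \gamma (R + 2) = R.
\]
We begin with two remarks and a lemma about the credits alone.

\begin{Remark}
\label{rem:strong}
If $w \ge 0$ and $u \ge U(b, w)$, then $(u, w) \in K(b)$. Indeed, $u + \gamma w \ge (1 - \gamma) b$, and so $R u + w \ge R (u + \gamma w) \ge 2 \gamma b$.
\end{Remark}

\begin{Remark}
\label{rem:weak}
Let $(u, w) \in K(b)$ and $U = U(b, w)$. Adding the last two inequalities of $K(b)$ and dividing by $R + 2$ gives
\begin{equation}
u + \gamma w \ge \gamma b.
\label{eq:sum}
\end{equation}
Hence $U - u \le \max\{\gamma b, (1 - 2 \gamma) b\} = \gamma b$. Since $U \le (1 - \gamma) b$, we obtain
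\begin{equation}
U - u \ \le \ \gamma b \ \le \ b - U.
\label{eq:short}
\end{equation}
\end{Remark}

The lemma says that the credits pay for a regular move whenever they do not pay for a jump.

\begin{lemma}
\label{lem:credit}
Let $0 < \ell \le b \le m$. Suppose that $(u, w) \in K(b)$ but $(u + \gamma m - \ell, \ w + \gamma m) \notin K(b)$. Put $u' = u + \gamma \ell$ and $w' = \min\{w, m\} + R \ell - m$. Then $\ell > \gamma m$ and $(u', w') \in K(b)$. If in addition $u \ge U(b, w)$, then $u' \ge U(m, w')$.
\end{lemma}

\begin{proof}
Let $F = 2u + \gamma w - (1 - \gamma) b \ge 0$ and $G = R u + w - 2 \gamma b \ge 0$. Adding $(\gamma m - \ell, \ \gamma m)$ to $(u, w)$ changes $F$ by $m - 2 \ell$ and $G$ by $m - R \ell$. So at least one of the following holds:
\[
\text{(i)} \ \ m < (R + 1)(\ell - u), \qquad \text{(ii)} \ \ m < 2 \ell - F, \qquad \text{(iii)} \ \ m < R \ell - G.
\]
Each of them implies $\ell > \gamma m$.

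Let $y = w + R \ell - m$. Then $w'$ equals $R \ell$ or $y$. The pair $(u', R \ell)$ is in $K(b)$, because $2 u' + \gamma R \ell \ge R \ell$, $R u' + R \ell \ge 2 \ell$, and $\ell > \gamma b$. For the pair $(u', y)$ there are three conditions to check.
\begin{itemize}
\item \emph{$y$ is nonnegative.} In case (i), $y > w + u / \gamma - \ell \ge b - \ell \ge 0$ by~\eqref{eq:sum}. In case (ii),
\[
y > w + (R - 2) \ell + F = R (R u + w) - (1 - \gamma)(\ell + b) \ge 2 R \gamma b - 2 (1 - \gamma) b = 0.
\]
In case (iii), $y > w \ge 0$.

\item \emph{$F$ stays nonnegative.} It changes by $2 \gamma \ell + \gamma (R \ell - m) = R \ell - \gamma m > 0$.

\item \emph{$G$ stays nonnegative.} It changes by $2 \ell - m$, which is positive in cases (ii) and (iii). In case (i), its new value exceeds
\[
G + (R + 1) u - \gamma \ell = R (2 u + \gamma w) + (u + \gamma w) - 2 \gamma b - \gamma \ell \ge \gamma b - \gamma \ell \ge 0.
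\]
\end{itemize}
Thus $(u', w') \in K(b)$.

Now assume $u \ge U(b, w)$, so that $F \ge u \ge \gamma b$. Cases (i) and (iii) give $m < R \ell$, and case (ii) gives $m < 2 \ell - \gamma b$. In all cases $m \le \ell + (1 - \gamma) b$. Therefore
\begin{align*}
u' &\ge \gamma (b + \ell) \ge \gamma m, \\
u' + \gamma y &= u + \gamma w + \ell - \gamma m \ge (1 - \gamma) b + \ell - \gamma m \ge (1 - \gamma) m, \\
u' + \gamma R \ell &= u + \ell \ge \gamma b + \ell \ge (1 - \gamma) m,
\end{align*}
where the last inequality uses $(1 - \gamma)^2 < \gamma$. Hence $u' \ge U(m, w')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cg}]
We show that three invariants hold between steps. Here $b$ is as in line~\ref{l:cap} and $U = U(b, w)$.
\begin{enumerate}
\item[$I_1$.] $Q$ is feasible for the next step.

\item[$I_2$.] $(u, w) \in K(b)$. If there is no gap, then $u \ge U$.

\item[$I_3$.] For every $x \ge 0$,
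\begin{align}
\Phi(x) &\ge \min\{x, \ w\}, \label{eq:first} \\
\Phi(x) &\ge \min\{u + x, \ U, \ w + b - x\}. \label{eq:second}
\end{align}
\end{enumerate}
They hold initially. Invariant $I_1$ shows that CG sends only unexpired packets, and~\eqref{eq:first} gives $\Phi \ge 0$, which proves the theorem. Invariants $I_2$ and $I_3$ become weaker when $b$ decreases. It is therefore enough to verify them with any upper bound on the next value of $b$.

Consider step $t$. We have $b \le m$. If $b > 0$, then $e$ is a packet from an earlier step and $\ell \le b$.

\medskip\noindent\textit{Packet arrivals.}
Line~\ref{l:cap} preserves $I_2$ by Remark~\ref{rem:strong}, and it only weakens $I_3$. From now on $u \le U$, with equality if there is no gap. Line~\ref{l:arr} preserves $I_3$ by Lemma~\ref{lem:basic}(a). By~\eqref{eq:k}, we have $k \le c$ before the deliveries, and hence $k \le c - 1$ after them.

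Suppose that line~\ref{l:trim} is reached. Then $\mu < \ell < m$, so $e$ and $h$ survive the trimming. Also $\mu < b - U$, so the right-hand sides of~\eqref{eq:first} and~\eqref{eq:second} are nondecreasing on $[0, \mu]$. By Lemma~\ref{lem:basic}(b) with $\theta = \mu$ and $n = c$, the trimming preserves $I_3$.

Next let $g = U - u$, and suppose that $0 < g \le \lambda$, so that $u$ is raised to $U$. By~\eqref{eq:second} and~\eqref{eq:short}, $\Phi(g) \ge U$. The queue has $c$ packets of value at least $g$, so Lemma~\ref{lem:basic}(b) gives $\Phi(x) \ge U$ for $x \le g$. For $x \ge g$, raising $u$ does not change the right-hand side of~\eqref{eq:second}. So $I_3$ still holds, and so does $I_2$ by Remark~\ref{rem:strong}.

\medskip\noindent\textit{Packet deliveries.}
We treat the three moves in turn.

\smallskip\noindent\textbf{CG makes a free move.}
We claim that $\Phi'(x) \ge \gamma m$ for all $x$. If $b = 0$ or $h = e$, this holds after the deliveries by $\Phi \ge 0$ and Lemma~\ref{lem:basic}(c).

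Otherwise $\mu \ge \min\{\ell, b - U\} > 0$, and $e$ is discarded. For $x \ge \mu$ we have $\Phi(x) \ge (\ell - x)^+$. This is clear if $\mu \ge \ell$. If $\mu \ge b - U$, then~\eqref{eq:short} gives $u + x \ge U \ge b - x$, and so $\Phi(x) \ge b - x \ge \ell - x$ by~\eqref{eq:second}. Lemma~\ref{lem:basic}(c) now proves the claim for $x \ge \mu$. At least $c - 1$ packets of value at least $\mu$ remain, so Lemma~\ref{lem:basic}(b) extends it to $x < \mu$.

The final trimming preserves the claim, again by Lemma~\ref{lem:basic}(b). All remaining values are at most $m$, and $U(m, \gamma m) = \gamma m$. Thus $I_2$ and $I_3$ hold with $m$ in place of $b$.

\smallskip\noindent\textbf{CG jumps.}
Afterwards there is a gap, and the packets in front of it are worth at most $b$. The new credit $w'$ equals $w + \gamma m$ or $R m$. In the first case $(u', w') \in K(b)$ by the test that CG made. In the second case this follows from $u' \ge 0$ and $m \ge b$. So $I_2$ holds.

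For $x \le \ell$, inequality~\eqref{eq:second} gives $\Phi(x) \ge \min\{u, \ w + \ell - x\}$. For $x \ge \ell$ we use~\eqref{eq:first}. Lemma~\ref{lem:basic}(c) yields
\[
\Phi'(x) \ge
\begin{cases}
\min\{u' + x, \ w + \gamma m\} & \text{if } x \le \ell, \\
\min\{x, w\} + \gamma m & \text{if } \ell \le x \le m, \\
w' & \text{if } x \ge m.
\end{cases}
\]
This implies~\eqref{eq:first} for $w'$. Since $w' \ge \gamma m \ge \gamma b$, we have $U(b, w') = \gamma b$, and~\eqref{eq:second} follows as well.

\smallskip\noindent\textbf{CG makes a regular move.}
Lemma~\ref{lem:credit} applies, so $\ell > \gamma m \ge \gamma b$ and $(u', w') \in K(b)$.

If line~\ref{l:room} discards a packet, then its value is $\lambda < U - u \le \gamma b$, so it is neither $e$ nor $h$. By~\eqref{eq:second} and~\eqref{eq:short}, $\Phi(\lambda) \ge u + \lambda$. Lemma~\ref{lem:basic}(b) with $n = c - 1 \ge k - 1$ shows that the potential is still at least $u + x$ for $x < \lambda$. So $I_3$ holds just before the deliveries.

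Note that $w' = \min\{R \ell, \ w + R \ell - m\}$. By~\eqref{eq:reg} and~\eqref{eq:first},
\[
\Phi'(x) \ge
\begin{cases}
\Phi(x) + \gamma \ell & \text{if } x \le \ell, \\
\min\{R \ell, \ w + R \ell - x\} & \text{if } \ell \le x \le m, \\
w' & \text{if } x \ge m.
\end{cases}
\]
As $w + \gamma \ell \ge w'$, inequality~\eqref{eq:first} holds for $w'$. As $w + b + \gamma \ell \ge w + R \ell \ge w' + m$, we also get
\[
\Phi'(x) \ge \min\{u' + x, \ U + \gamma \ell, \ R \ell, \ w' + m - x\} \qquad \text{for all } x \ge 0.
\]
Put $\hat b = m$ if $u = U$, and $\hat b = b$ if $u < U$. In the second case there is a gap and it stays, so $\hat b$ bounds the next value of $b$ in both cases. We have $R \ell \ge (1 - \gamma) m \ge U(\hat b, w')$. To obtain~\eqref{eq:second}, it remains to show that $U + \gamma \ell \ge U(\hat b, w')$.
\begin{itemize}
\item If $u = U$, then $U + \gamma \ell = u' \ge U(m, w')$ by Lemma~\ref{lem:credit}. With Remark~\ref{rem:strong}, this also gives $I_2$.

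\item If $u < U$, then $U + \gamma \ell \ge (\gamma + \gamma^2) b = (1 - \gamma) b \ge U(b, w')$. Here $I_2$ holds because $(u', w') \in K(b)$ and there is a gap.
\end{itemize}

\smallskip\noindent\textit{Feasibility.}
If $Q$ was nonempty at the start of the step, each move removes its first entry, and nothing is inserted in front of an old packet. Thus every surviving old packet moves forward. After a free move, or a regular move with $u = U$, the queue has at most $c - 1$ packets and no gap. After any other move it has at most $c - 2$ packets and one gap. The new packets have deadline $t + c - 1$, so their positions are feasible too. This proves $I_1$.
\end{proof}


\subsection{The uniform delay setting}

A link has \emph{bandwidth} $\beta$ if it can send $\beta$ packets per step~\cite{KesselmanLMPSS04}. As noted in~\cite{VeselyCJS19}, such a link can be simulated by splitting each step into $\beta$ steps. A packet $p$ then has release time $\beta (r_p - 1) + 1$ and deadline $\beta d_p$. This transformation preserves both notions of agreeable deadlines. Uniform instances are strongly agreeable, so Theorem~\ref{thm:cg} gives the following.

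\begin{corollary}
\label{cor:uniform}
For every $s \ge 1$ and every integer bandwidth $\beta \ge 1$, CG is $\sqrt{2}$-competitive on $s$-uniform instances.
\end{corollary}


\subsection{The agreeable deadline setting with positive slack-time}

In this subsection $R = \rho$, $\gamma = \rho - 1 \approx 0.521$, and $\delta = 1 - \gamma \rho \approx 0.207$. From $\rho^3 = \rho + 2$ and $\gamma > 1/2$ we get
\begin{equation}
\gamma (\rho + \rho^2) = 2, \qquad \gamma - \frac{1 - \gamma}{\rho} = \delta, \qquad \delta \rho^2 = 1 - \gamma < \gamma, \qquad \rho < \frac{1}{\gamma} < \gamma + \rho < \rho^2.
\label{eq:rho}
\end{equation}

\begin{theorem}
\label{thm:tg}
TG is anytime $\rho$-competitive on agreeable instances in which every packet has positive slack-time.
\end{theorem}

\begin{proof}
The queue stays feasible. When a packet is appended, only that packet can be in an infeasible position, and discarding any one packet repairs this. If an urgent packet is present at the delivery, it is first in the queue and it is removed. Otherwise no packet in $Q$ has deadline $t$, since slack-times are positive. It is then enough to remove either of the first two packets.

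We show that the following invariant holds at the start of every step. If no packet is urgent, then $\Phi \ge 0$. If a packet of value $\ell$ is urgent, then
\begin{equation}
\Phi(x) \ge
\begin{cases}
\min\{\delta \ell, \ (\ell - x)^+\} & \text{in state \textsc{Regular},} \\
\min\{x, \ \gamma \ell\} & \text{in state \textsc{Jump},} \\
\gamma m_0 - (\ell - x)^+ & \text{in state \textsc{Debt}.}
\end{cases}
\label{eq:tg}
\end{equation}
Here $m_0$ is the value sent in the previous step. In state \textsc{Debt}, the definition of TG gives $m_0 > \rho \ell$, and no packet left from earlier steps is worth more than $m_0$. The invariant holds initially. It gives $\Phi(x) \ge 0$ for large $x$, which proves the theorem.

\medskip\noindent\textit{Packet arrivals.}
Appending a packet is harmless. After each discard at least $k$ packets remain, by~\eqref{eq:k}. So by Lemma~\ref{lem:basic}(b), discarding a lowest-value packet preserves the bound $\Phi \ge 0$ whenever that bound holds.

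Suppose that an urgent packet $e$ is still present, and let $\theta = (1 - \delta) \ell = \gamma \rho \ell$. The three bounds in~\eqref{eq:tg} are nondecreasing on $[0, \theta]$. Hence discarding a lowest-value packet of value below $\theta$ preserves them. The only other possibility is that all values are at least $\theta$ and $e$ is discarded. For $x \ge \theta$ we have $(\ell - x)^+ \le \delta \ell$. Since $\delta < \gamma$ and $2 \delta < \gamma \rho$, each bound in~\eqref{eq:tg} is then at least $(\ell - x)^+$. So after $e$ is discarded, $\Phi(x) \ge 0$ for $x \ge \theta$, and hence for all $x$ by Lemma~\ref{lem:basic}(b).

Thus, at the delivery, \eqref{eq:tg} holds if an urgent packet is present, and $\Phi \ge 0$ otherwise.

\medskip\noindent\textit{Packet deliveries.}
If $Q$ is empty, then $\Phi \ge 0$ is preserved by Lemma~\ref{lem:basic}(c). Otherwise there are three cases.

\smallskip\noindent\textbf{TG enters \textsc{Debt}.}
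Here $\Phi \ge 0$, the discarded packet is worth at most $\ell$, and $e$ becomes first. Lemma~\ref{lem:basic}(c) gives $\Phi'(x) \ge \gamma m - (\ell - x)^+$, as required.

\smallskip\noindent\textbf{TG enters \textsc{Jump}.}
It suffices to show that $\Phi'(x) \ge \min\{x, \gamma m\}$. For $x \ge \ell$ we have $\Phi(x) \ge 0$ in every state, so $\Phi'(x) \ge \gamma m$. For $x < \ell$ we have $\Phi'(x) \ge \Phi(x) + \gamma m - \ell + x$, and we look at the previous state.
\begin{itemize}
\item In state \textsc{Regular}, $\gamma m > (1 - \delta) \ell$ and $\Phi(x) \ge \min\{\delta \ell, \ \ell - x\}$. So $\Phi'(x) \ge \min\{x, \gamma m\}$.

\item In state \textsc{Jump}, $\gamma m > \ell$ and $\Phi(x) \ge 0$. So $\Phi'(x) \ge x$.

\item In state \textsc{Debt}, $\Phi(x) + \gamma m \ge \gamma \rho \ell - \ell + \gamma \rho^2 \ell = \ell$ by~\eqref{eq:rho}. So $\Phi'(x) \ge x$.
\end{itemize}

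\smallskip\noindent\textbf{TG enters \textsc{Regular}.}
For $x \ge \ell$ we have $\Phi(x) + \rho \ell \ge m$. Indeed, if no urgent packet is present or the state was \textsc{Regular}, then $m \le \rho \ell$. In state \textsc{Jump}, $m \le \ell / \gamma \le (\gamma + \rho) \ell$. In state \textsc{Debt}, $m \le \rho^2 \ell = (\gamma \rho + \rho) \ell$. Lemma~\ref{lem:basic}(c) therefore gives $\Phi'(x) \ge (m - x)^+$ for $x \ge \ell$.

Let $\ell' \le m$ be the value of the packet that is urgent in step $t + 1$, with $\ell' = 0$ if there is none. It remains to show that $\Phi'(x) \ge \delta \ell'$ for $x < \ell$. For these prices $\Phi'(x) \ge \Phi(x) + \gamma \ell$. If $\Phi \ge 0$ we are done, because $\gamma \ell \ge \delta \rho^2 \ell \ge \delta m$ by~\eqref{eq:rho}.

The remaining case is that the state was \textsc{Debt} and $e$ is urgent. By~\eqref{eq:rho} and $\ell < m_0 / \rho$,
\[
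\Phi'(x) \ge \gamma m_0 - (1 - \gamma) \ell \ge \delta m_0.
\]
This suffices if $\ell' \le m_0$. If $\ell' > m_0$, then the next urgent packet arrived in step $t$ with deadline $t + 1$. Just after the arrivals with that deadline were handled, $Q$ contained this packet and $e$, and $k \le 2$. Lemma~\ref{lem:basic}(b) with $\theta = \ell$ shows that $\Phi \ge 0$ held at that moment. Later arrivals preserved this bound, so the previous paragraph applies.
\end{proof}

Splitting each step into $\beta \ge 2$ steps makes all slack-times positive. Hence we have

\begin{corollary}
For every integer bandwidth $\beta \ge 2$, TG is $\rho$-competitive on all agreeable instances.
\end{corollary}

We finish with the two lower bounds for this setting, both for bandwidth $1$.

\begin{theorem}
\label{thm:anytime}
For $r < \rho$, no deterministic algorithm is anytime $r$-competitive on agreeable instances with positive slack-time.
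\end{theorem}

\begin{proof}
In step $1$, release two packets of value $1$ with deadline $2$, and one of value $\rho$ with deadline $3$. In step $2$, release one packet of value $\rho^2$ with deadline $4$. The optimum for step $1$ alone is $\rho$, so the algorithm must send the value $\rho$. The optimum for the first two steps is $\rho (\rho + 1)$, so it must next send the value $\rho^2$. Both packets of value $1$ expire, although all four packets can be sent. By~\eqref{eq:rho}, the final ratio is $1 + 2 / (\rho + \rho^2) = \rho$.
\end{proof}

The last proof adapts the increasing sequences of~\cite{Hajek01, ChinF03}.

\begin{theorem}
\label{thm:lb}
No deterministic algorithm has competitive ratio below $\sqrt{2}$ on agreeable instances with positive slack-time, even if every slack-time is $1$ or $2$.
\end{theorem}

\begin{proof}
Fix $1 < r < \sqrt{2}$. Let $a_1 = 1$ and define
\[
D_n = \sum_{i = 1}^{n - 1} (a_{i + 1} - r a_i), \qquad a_{n + 1} = \frac{D_n + (2 - r) a_n}{r - 1}.
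\]
The numbers $g_n = D_n / a_n$ satisfy $g_1 = 0$ and
\[
g_{n + 1} = 1 - \frac{(r - g_n)(r - 1)}{g_n + 2 - r} = g_n + \frac{2 - r^2 + g_n (2r - 2 - g_n)}{g_n + 2 - r}.
\]
While $0 \le g_n < 2r - 2$, we have $a_{n + 1} > a_n$ and $g_{n + 1} \ge g_n + (2 - r^2) / r$. So there is a first index $N$ with $g_N \ge 2r - 2$.

In each step $n < N$, release two packets of value $a_n$ with deadline $n + 1$, and one of value $a_{n + 1}$ with deadline $n + 2$. Stop releasing as soon as the algorithm sends the value $a_{n + 1}$ in step $n$. If this never happens, release in step $N$ only two packets of value $a_N$ with deadline $N + 1$. The instance is agreeable. In every step $i$ before the last release, the algorithm gains at most $a_i$, and the offline schedule sends $a_{i + 1}$.

If the releases stop at $n < N$, then from step $n$ on the algorithm gains at most $a_{n + 1} + a_n$, and the offline schedule gains $2 a_n + a_{n + 1}$. The offline gain minus $r$ times the online gain is at least $D_n + (2 - r) a_n - (r - 1) a_{n + 1} = 0$.

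If they stop at $N$, then from step $N$ on the algorithm gains at most $2 a_N$, and the offline schedule gains $2 a_N$. The difference is at least $D_N - (2r - 2) a_N \ge 0$. In both cases the ratio is at least $r$.
\end{proof}


\end{document}
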